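# Tight Dimension-Free Bounds on the Parameter Step of Deterministic Real Time Iterations for NMPC

Claude

*Autonomous unpublished manuscript*

Abstract— **Cheap inner iterations make the Advanced Step Real Time Iteration (AS-RTI) more accurate, but its known guarantees allow only a bounded change of the state per sample. We determine, up to an absolute constant factor, the largest change that any deterministic algorithm can track, in exact arithmetic, on equality constrained problems of arbitrary dimension. With $q$ exact Jacobians and $m$ evaluations of the optimality residual per sample, it is $\Theta\big(q(1+m/q)^{1/3}/(\omega\sigma)\big)$. Here $\omega$ is the affine covariant Lipschitz constant of the Jacobian and $\sigma$ is the Lipschitz constant of the solution map. If the $\omega$ condition is assumed only between nearby points, or if the Jacobian need not be symmetric, the answer is $\Theta\big(q\log(2+m/q)/(\omega\sigma)\big)$. A finite budget of cost and constraint values changes neither order. The AS-RTI itself is limited to $O(1/(\omega\sigma))$ for every fixed number of inner iterations, while a variant that moves the advanced state gradually attains the optimal orders.**

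## I. Introduction

Online algorithms for Nonlinear Model Predictive Control (NMPC) follow the solution of an optimization problem whose parameter $\xi$, the current state, changes at every sample. The Real Time Iteration (RTI) [7] does so with one linearization per sample. The AS-RTI of Nurkanović, Zanelli, Albrecht and Diehl [14] first improves the linearization point on a problem with a predicted state, as in the Advanced Step Controller [19]. For this it uses the levels of the Multi-Level Iteration (MLI) [2], typically level C, which evaluates the residual of the optimality conditions and reuses an old matrix.

The contraction estimate in [14, Thm. 6] improves with the number of inner iterations. It rests, however, on a bound for the parameter step [14, Cor. 3], see also [15], which for exact Jacobians is at best

$$\|\xi^{k+1}-\xi^k\|\le \frac{1}{2\omega\sigma}.\tag{1}$$

The later analysis of all four levels by Frey, Nurkanović and Diehl [8] has a restriction of the same order: the previous output must lie within $2(1-\kappa)/\omega$ of the advanced solution, where $\kappa$ measures the Jacobian error. For a given plant, such a condition limits the sampling time. We ask how far cheap iterations can relax it.

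Lower bounds are known for related questions. They cover first-order tracking of convex problems [11], the number of linearizations in Gauss-Newton-type methods [18], and linear systems with and without access to the transpose [5]. The closest work has separate budgets for gradients and Hessians in static minimization [1], [17], [20]. In particular, Wu et al. [17] show that, in large dimension, a stationarity problem which needs $h$ Hessians needs $\Theta(h^{3/2}/q^{1/2})$ gradients when only $q\ll h$ Hessians are allowed. None of these works treats continuation under an affine covariant condition. There we find that the corresponding count is $\Theta(h^3/q^2)$ or $q\,2^{\Theta(h/q)}$, depending on the problem class.

### A. Contributions and Outline

Let $h^*$ be the largest value of $\omega\sigma\|\xi^{k+1}-\xi^k\|$ that a deterministic algorithm can track in every dimension, with $q$ exact Jacobians and $m$ residuals per sample. For equality constrained Nonlinear Programs (NLPs) and for general root-finding problems, Theorem 9 gives the following orders of $h^*$.

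| | global $\omega$ condition, as in [14] | local $\omega$ condition |
|---|---|---|
| NLPs | $q\,(1+m/q)^{1/3}$ | $q\log(2+m/q)$ |
| Root-finding problems | $q\log(2+m/q)$ | $q\log(2+m/q)$ |

With one Jacobian per sample, (1) can therefore be improved by a factor of order $m^{1/3}$ and by no more. An argument that uses only the root-finding structure, as those in [14] do, can gain at most a factor of order $\log m$. The impossibility results allow perfect predictions, unlimited memory and unlimited linear algebra.

Section II defines the problem and algorithm classes. Section III constructs approximate inverses from residual evaluations, and Section IV uses them in a variant of the AS-RTI that attains the orders above. Section V reduces the impossibility results to the construction of certain examples. Section VI gives these examples and the main theorem.

## II. Parametric Problems and Real Time Algorithms

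All norms are Euclidean norms or the operator norms induced by them. We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$.

### A. Problem Classes

As in the analysis of [14], we regard the NLP

$$\min_w\ \phi(w)\quad\text{s.t.}\quad g(w)+\Lambda\xi=0.\tag{2}$$

In NMPC, the first constraints are $x_0-\xi=0$, where $x_0$ is the initial state variable. Let $z$ collect the primal and dual variables. Setting the gradient of the Lagrangian to zero gives the Karush-Kuhn-Tucker (KKT) conditions

$$F(z,\xi)=\hat F(z)+C\xi=0.\tag{3}$$

The Jacobian $J:=\hat F'$ is continuous and symmetric. By a *root-finding problem* we mean (3) with an arbitrary continuously differentiable $\hat F:\mathbb R^{n_z}\to\mathbb R^{n_z}$.

*Assumption 1:* (Solution manifold) There is a map $\bar z$ on a convex parameter set $\Xi$ with $F(\bar z(\xi),\xi)=0$ and $\|\bar z(\xi)-\bar z(\xi')\|\le\sigma\|\xi-\xi'\|$.

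All parameters below lie in $\Xi$. Let $\mathcal T$ be the set of points $y$ with $\|y-\bar z(\xi)\|<2/\omega$ for some $\xi\in\Xi$.

*Assumption 2:* ($\omega$ condition) For every $y\in\mathcal T$, the matrix $J(y)$ is invertible and

$$\|J(y)^{-1}(J(z)-J(y))\|\le\omega\|z-y\|.\tag{4}$$

In the *global* version, (4) holds for all $z$. In the *local* version, it holds for $\|z-y\|\le2/\omega$.

*Remark 1:* The global version is Assumption 1 of [14] with exact Jacobians. There it is imposed at the iterates of one algorithm. To compare all algorithms, we impose it at every point within the radius $2/\omega$ of Assumption 3 in [14].

### B. Algorithm Class

An algorithm learns about the problem through evaluations at points $z$ of its choice, which we name after the MLI levels.

- *Level B* returns $\phi(w)$ and $g(w)$. It exists only for NLPs.
- *Level C* also returns $\hat F(z)$.
- *Level D* also returns $J(z)$.

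Computations with known data, which include level A, are free and exact. The algorithm is deterministic and remembers everything. It is given $\omega$, $\sigma$, $C$, the whole sequence $(\xi^k)$, the point $\bar z(\xi^0)$ and the level D data at this point. Before each output $z^k$, $k\ge1$, it may make $q\ge1$ level D, $m\ge0$ level C and $m_B\ge0$ level B evaluations, adaptively and in any order. These budgets are finite and do not depend on the dimension.

We say that the algorithm *tracks steps of size $h$* on a problem class if

$$\|z^k-\bar z(\xi^k)\|<2/\omega\quad\text{for all }k\ge1\tag{5}$$

for every problem of the class, with any dimension and any $\omega,\sigma>0$, and for every sequence with $\omega\sigma\|\xi^{k+1}-\xi^k\|\le h$. Condition (5) asks only that the outputs stay within the convergence radius of Newton's method. We define $h^*$ as the supremum of all $h$ for which such an algorithm exists.

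## III. Algorithmic Ingredients

Set $r_0:=1/(15\omega)$. We start with a standard estimate for Newton-type steps, cf. [6].

*Lemma 1:* Let Assumptions 1 and 2 (local) hold. If $\|y-\bar z(\xi)\|\le2r_0$ and $\|I-XJ(y)\|\le1/4$, then

$$\|y-XF(y,\xi)-\bar z(\xi)\|\le\tfrac13\|y-\bar z(\xi)\|.$$

*Proof.* Let $e:=y-\bar z(\xi)$. Since $F(y,\xi)=\int_0^1J(y-\tau e)e\,d\tau$, condition (4) gives

$$\|e-J(y)^{-1}F(y,\xi)\|\le\tfrac\omega2\|e\|^2\tag{6}$$

whenever $\|e\|<2/\omega$. The new error is $(I-XJ(y))e+XJ(y)\big(e-J(y)^{-1}F(y,\xi)\big)$. Its norm is at most $(\frac14+\frac54\cdot\frac1{15})\|e\|=\frac13\|e\|$. ■

Next we construct such a matrix $X$ far away from the last Jacobian. The tools are classical: Ulm's inverse update [16], Chebyshev iteration on the normal equations [9], and difference quotients in place of matrix-vector products [10].

*Lemma 2:* Let Assumptions 1 and 2 (local) hold. Let $y_0,\dots,y_i\in\mathcal T$, $i\ge1$, satisfy $\|y_{l+1}-y_l\|\le3r_0$. Suppose that $M:=J(y_0)$ and all $\hat F(y_l)$ are known. There is a matrix $X$ with $\|I-XJ(y_i)\|\le1/4$ that can be applied to a vector, to any prescribed accuracy, with

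1) $2^i-1$ level C evaluations in general,
2) $3i(i+1)-1$ level C evaluations if $J$ is symmetric and Assumption 2 holds globally.

*Proof.* Write $J_l:=J(y_l)$. We first count exact products with $J_1,\dots,J_i$.

1) Let $X_0:=M^{-1}$ and $X_{l+1}:=2X_l-X_lJ_{l+1}X_l$. If $\|I-X_lJ_l\|\le\frac14$, then

$$\|I-X_lJ_{l+1}\|\le\tfrac14+\|X_lJ_l\|\,\|J_l^{-1}(J_{l+1}-J_l)\|\le\tfrac14+\tfrac54\cdot\tfrac15=\tfrac12 .$$

Hence $I-X_{l+1}J_{l+1}=(I-X_lJ_{l+1})^2$ has norm at most $\frac14$. One application of $X_{l+1}$ takes two applications of $X_l$ and one product. Thus $X:=X_i$ takes $2^i-1$ products.

2) Let $G:=M^{-1}J_i$ and $\mu:=i(i+1)$. Condition (4), used at $y_0$ and at $y_i$, gives $\|G\|,\|G^{-1}\|\le1+i/5\le\sqrt\mu$. The spectrum of $G^{\mathrm T}G$ therefore lies in $[1/\mu,\mu]$. Let $1-\tau p(\tau)$ be the Chebyshev polynomial of degree $d:=3\mu/2$ for this interval, normalized to one at $\tau=0$. On the interval it satisfies

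$$|1-\tau p(\tau)|\le2\Big(\frac{\mu-1}{\mu+1}\Big)^d\le2\exp(-2d/\mu)<\tfrac14 .$$

Take $X:=p(G^{\mathrm T}G)G^{\mathrm T}M^{-1}$, so that $XJ_i=p(G^{\mathrm T}G)G^{\mathrm T}G$. By symmetry, $G^{\mathrm T}=J_iM^{-1}$. Hence $X$ takes $2d-1$ products with $J_i$.

Finally, replace each product $J_la$ by $(\hat F(y_l+\tau a)-\hat F(y_l))/\tau$. For $0<\tau\|a\|\le2/\omega$, the error is at most $\frac12\|J_l\|\omega\tau\|a\|^2$, and $\|J_l\|\le(6/5)^l\|M\|$. Each of these finitely many errors enters the result through a linear map with a known norm bound. The algorithm can thus choose each $\tau$ small enough. ■

## IV. The Advanced Step Real Time Iteration with Continuation

Define the number of steps per Jacobian as

$$K:=\begin{cases}\lfloor(1+m/q)^{1/3}\rfloor&\text{for NLPs with the global }\omega\text{ condition},\\ \lfloor\log_2(2+m/q)\rfloor&\text{for the other three classes}.\end{cases}\tag{7}$$

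Algorithm 1 moves the advanced state from the old prediction $\tilde\xi^k$ to the new prediction $\tilde\xi^{k+1}$ in $qK-j$ equal steps, where $0\le j<qK$. It then makes $j$ inner iterations at $\tilde\xi^{k+1}$. The feedback phase is that of the AS-RTI.

**Algorithm 1: Single AS-RTI with Continuation**

*Input:* $y_0:=\tilde z^k$ with its level D data, $\tilde\xi^k$, $\tilde\xi^{k+1}$.

*Preparation Phase:* Let $\zeta_i:=\tilde\xi^k+\min\{1,\frac{i}{qK-j}\}(\tilde\xi^{k+1}-\tilde\xi^k)$. For $i=0,\dots,qK-1$:

1. If $K$ divides $i$, let $X:=J(y_i)^{-1}$. Otherwise take $X$ from Lemma 2, applied to the iterates since the last level D evaluation.
2. Compute $y_{i+1}\approx y_i-XF(y_i,\zeta_{i+1})$ with an error of at most $2^{-j}r_0/3$.
3. Evaluate at $y_{i+1}$, on level D if $K$ divides $i+1$ and on level C otherwise.

Set $\tilde z^{k+1}:=y_{qK}$.

*Feedback Phase:* Output $z^{k+1}:=\tilde z^{k+1}-J(\tilde z^{k+1})^{-1}F(\tilde z^{k+1},\xi^{k+1})$.

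*Theorem 3:* Let Assumptions 1 and 2 hold, let $K$ be given by (7), and let $\|\tilde z^0-\bar z(\tilde\xi^0)\|\le r_0$. Suppose that, for all $k\ge0$,

$$\omega\sigma\|\tilde\xi^{k+1}-\tilde\xi^k\|\le\frac{qK-j}{15},\qquad\omega\sigma\|\xi^{k+1}-\tilde\xi^{k+1}\|\le1 .$$

Then Algorithm 1 uses $q$ level D and at most $m$ level C evaluations per sample, and

$$\|z^{k+1}-\bar z(\xi^{k+1})\|\le\frac\omega2\Big(2^{-j}r_0+\sigma\|\xi^{k+1}-\tilde\xi^{k+1}\|\Big)^2.\tag{8}$$

*Proof.* We show by induction that $\|y_i-\bar z(\zeta_i)\|\le r_0$ and that all earlier steps have length at most $3r_0$. Under this hypothesis, Lemma 2 provides $X$. Since $\sigma\|\zeta_{i+1}-\zeta_i\|\le r_0$, we have $\|y_i-\bar z(\zeta_{i+1})\|\le2r_0$. Lemma 1 gives

$$\|y_{i+1}-\bar z(\zeta_{i+1})\|\le\tfrac23r_0+\tfrac13r_0=r_0,$$

and hence $\|y_{i+1}-y_i\|\le3r_0$.

In the last $j$ steps the parameter is fixed. An error of at most $2^{-l}r_0$, with $l<j$, is then reduced to at most $(2^{-l}+2^{-j})r_0/3\le2^{-l-1}r_0$. Thus $\|\tilde z^{k+1}-\bar z(\tilde\xi^{k+1})\|\le2^{-j}r_0$. This starts the induction for the next sample and, together with (6), gives (8).

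Between two level D evaluations, the number of level C evaluations is

$$\sum_{i=1}^{K-1}3i(i+1)=K^3-K\qquad\text{or}\qquad\sum_{i=1}^{K-1}2^i=2^K-2,$$

according to the case in (7). In both cases it is at most $m/q$. ■

## V. Lower Bound for All Algorithms

We use a resisting oracle in the sense of Nemirovsky and Yudin [13], with functions that reveal one new direction per evaluation [3]. As in [17], the problem consists of many blocks, and an expensive evaluation disposes of only one of them.

A *block* depends on a scalar $t$, called the clock, and on a variable $v$. This variable consists of one or three vectors in $\mathbb R^n$, the first of which is called $u$. The block is built from orthonormal vectors $a_0,\dots,a_N\in\mathbb R^n$, called the *frame*, and is defined for every $n>N$ and every frame.

An NLP block has a smooth cost and possibly smooth equality constraints, with Lagrangian $\mathcal L(t,v)$. We then set $\Phi:=\nabla_v\mathcal L$ and $R:=(\partial_t\mathcal L,\Phi)$. A root-finding block is a smooth map $\Phi(t,v)$, and we set $R:=(0,\Phi)$.

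Given a solution curve $\bar v(t)$, let $H(t):=\partial_v\Phi(t,\bar v(t))$ and $\hat H:=\operatorname{diag}(1,H)$. We call the block *$(L,N)$-hard* if it has the following three properties. The constants must not depend on $L$, $N$, $n$ or the frame.

**(P1)** The block does not depend on $t$ on either of the half-lines $t\le0$ and $t\ge3L$. On the first, $\bar v$ has $u=a_0$, and on the second it has $u=a_N$. Its other components are zero. For all $t$, we have $R(t,\bar v(t))=0$, $\|\bar v'(t)\|\lesssim1$ and $\|\partial_t\Phi(t,\bar v(t))\|\lesssim1$.

**(P2)** For every $\bar t$, the matrix $H(\bar t)$ is invertible, and every $y$ within distance $1$ of $(\bar t,\bar v(\bar t))$ satisfies

$$\|\hat H(\bar t)^{-1}(R'(z)-R'(y))\|\lesssim\|z-y\|.\tag{9}$$

This holds for all $z$ in the global case and for $\|z-y\|\le1$ in the local case.

**(P3)** Let $i<N$ and let the vectors in $v$ be orthogonal to $a_{i+1},\dots,a_N$. Then the level B data at $(t,v)$ depend on the frame only through $a_0,\dots,a_i$, and the level C data only through $a_0,\dots,a_{i+1}$. If $t\notin(0,3L)$, the level D data depend on it only through $a_0$.

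*Lemma 4:* If there is an $(L,N)$-hard block with $N>m/q$, then $h^*\lesssim qL$ for the corresponding problem class and every $m_B$.

*Proof.* Take $2q$ copies of the block, with separate variables $v_p$, separate frames and a common clock. Shift copy $p$ so that it varies on the interval $I_p:=(3L(p-1),3Lp)$. In the NLP case, minimize the sum of the costs subject to the block constraints and to $t-\xi=0$, with multiplier $\nu$. In the root-finding case, let $F:=(t-\xi,\Phi_1,\dots,\Phi_{2q})$.

The solution manifold is given by $t=\xi$, $\nu=0$ and $v_p=\bar v_p(\xi)$. Only one block moves at a time, so Assumption 1 holds with an absolute constant $\sigma$.

We next verify Assumption 2. Let $\bar y:=\bar z(\bar t)$, let $\|y-\bar y\|\le1$, and let $z$ be arbitrary, with $\|z-y\|\le1$ in the local case. For a unit vector $d$, put $r:=(J(z)-J(y))d$. The component of $r$ that belongs to the linear equation $t=\xi$ is zero. The matrix $J(\bar y)$ is invertible by substitution, and $\delta:=J(\bar y)^{-1}r$ has the components

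$$\delta_t=0,\qquad\delta_p=H_p(\bar t)^{-1}r_p,\qquad\delta_\nu=\sum_p(\partial_t\Phi_p)^{\mathrm T}\delta_p-r_t .$$

The last one is present only for NLPs, and at most one term of its sum is nonzero. By (P1),

$$\|\delta\|^2\lesssim r_t^2+\sum_p\|H_p(\bar t)^{-1}r_p\|^2 .$$

At most two intervals $I_p$ contain the clock of $y$ or of $z$. By (9), these blocks contribute $\lesssim\|z-y\|^2$ to the right-hand side. For every other block, $R_p'$ has a zero $t$-row and a zero $t$-column at both points. Such a block adds nothing to $r_t$, and (9) gives $\|H_p(\bar t)^{-1}r_p\|\lesssim\|z-y\|\,\|d_p\|$. Summing the squares, we obtain an absolute constant $\omega_0$ with

$$\|J(\bar y)^{-1}(J(z)-J(y))\|\le\omega_0\|z-y\|.$$

Set $\omega:=\max\{2,4\omega_0\}$. If $\|y-\bar y\|<2/\omega$, the choice $z=\bar y$ gives $\|I-J(\bar y)^{-1}J(y)\|\le\frac12$. Hence $J(y)$ is invertible, $\|J(y)^{-1}J(\bar y)\|\le2$, and (4) follows.

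Now run any algorithm with $\xi^k:=6qLk$ and $n:=N+1+3(q+m+m_B+1)$. We choose the frames during the first sample. At the start, only $a_0$ is fixed in each block, which determines the initial data. Further vectors are fixed in order, as follows.

- A level C evaluation with clock in $I_p$ fixes the next vector of block $p$, if one is left.
- A level D evaluation with clock in $I_p$ fixes all remaining vectors of block $p$.
- No other evaluation fixes a vector.

Each new vector is chosen orthogonal to the earlier frame vectors of its block and to all vectors submitted in that block so far, including the current ones. The dimension $n$ leaves room for this. By (P3), every answer is the same for all frames that can be completed under this rule.

At least $q$ intervals receive no level D evaluation. One of them receives at most $m/q<N$ level C evaluations, so its vector $a_N$ is still free when $z^1$ is returned. Complete all frames by the same rule, treating $z^1$ as one more submitted point. On the resulting problem, the algorithm makes the same evaluations and returns the same $z^1$. In the unfinished block, the solution has $u=a_N$ and the output is orthogonal to $a_N$. Therefore

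$$\|z^1-\bar z(\xi^1)\|\ge1\ge2/\omega,$$

and $h^*\le6\omega\sigma qL$. ■

## VI. Worst-Case Examples

Fix a smooth nondecreasing function $\rho$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and one on $[\frac12,\infty)$. Define

$$\theta(\tau):=\rho(\tau)\rho(3-\tau),\qquad\psi(\tau):=\tfrac\pi2\rho(\tau),\qquad\chi(u):=1-\rho(\|u\|^2-4).$$

The function $\theta$ vanishes outside $(0,3)$ and equals one on $[1,2]$. The cutoff $\chi$ equals one exactly for $\|u\|\le2$ and vanishes for $\|u\|\ge3$. Its derivatives are bounded independently of the dimension.

We will use the following observation twice. Suppose that a map $Y(t,v)$ satisfies $\|Y'\|\lesssim1+\|v\|$ everywhere and $\|Y''\|\lesssim1$ for $\|v\|\le4$. Then

$$\|Y'(z)-Y'(y)\|\lesssim\|z-y\|\tag{10}$$

for all $z$ and all $y$ whose $v$-part has norm at most $3$. This follows from the mean value inequality if $\|z-y\|\le1$ and from the triangle inequality otherwise.

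### A. A Moving Minimum

Both NLP examples use a minimum that passes through $L-1$ hidden vectors. Each of them spans the kernel of a difference operator of length $T$. The idea of alternating long quadratic chains with nonconvex links is due to Carmon et al. [4].

Let $L\ge2$, $T\ge1$ and $N:=(L-1)(T+1)+1$. Split the frame, in order, into groups $0,\dots,L$. Group $0$ is $\{a_0\}$, group $L$ is $\{a_N\}$, and each inner group has $T+1$ vectors. Let $\alpha_l$ and $\beta_l$ be the first and last vector of group $l$.

Set $\mu_0:=\mu_T:=1$ and $\mu_i:=T^{-1/2}$ for $0<i<T$. For an inner group $l$ with vectors $\hat a_0,\dots,\hat a_T$, write $u_i:=\hat a_i^{\mathrm T}u$ and define

$$\bar u_l:=\sum_{i=0}^T\mu_i\hat a_i,\qquad D_lu:=\frac1{\sqrt T}\sum_{i=0}^{T-1}\Big(\frac{u_{i+1}}{\mu_{i+1}}-\frac{u_i}{\mu_i}\Big)\hat a_i,\qquad P_lu:=\sum_{i=1}^Tu_i\hat a_i .$$

Let $D:=\sum_lD_l$, $P:=\sum_lP_l$, $\bar u_0:=a_0$ and $\bar u_L:=a_N$. Then $\|D\|\le2$, $D\bar u_l=0$, $(I-P)\bar u_l=\alpha_l$ and $\|\bar u_l\|^2\le3$.

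For $u$ in the span of an inner group, the Cauchy-Schwarz inequality gives $|u_i/\mu_i|\le|u_0|+T\|Du\|$. Hence $\|u\|^2\le6(u_0^2+T^2\|Du\|^2)$. Since $P$ and $D$ act group by group and vanish on the orthogonal complement of the inner groups, it follows that

$$I-sP+sT^2D^{\mathrm T}D\succeq\tfrac16I\qquad\text{for all }s\in[0,1].\tag{11}$$

Indeed, we have just shown this for $s=1$, and the left-hand side is affine in $s$.

Define smooth weights $\gamma_0(t),\dots,\gamma_L(t)$ as follows. Let $\gamma_0=1$ for $t\le L$ and $\gamma_L=1$ for $t\ge2L$. For $t=L+l+\tau$, with $0\le l<L$ and $\tau\in[0,1]$, let $\gamma_l=\cos\psi(\tau)$ and $\gamma_{l+1}=\sin\psi(\tau)$. In each case all other weights are zero. Put

$$\bar u(t):=\sum_l\gamma_l\bar u_l,\qquad\alpha(t):=\sum_l\gamma_l\alpha_l,\qquad\Gamma(t,u):=\rho\Big(\sum_l\gamma_l\,\rho(\beta_l^{\mathrm T}u)\Big).$$

Let $s:\mathbb R\to[0,1]$ be smooth, zero outside $(0,3L)$ and one on $[L,2L]$, with its first three derivatives $\lesssim1$. Finally, define

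$$V_0:=\tfrac12u^{\mathrm T}(I-sP)u-\Gamma\,\alpha^{\mathrm T}u+\tfrac12,\qquad V:=\chi(u)V_0+1-\chi(u).$$

*Lemma 5:* The function $V(t,u)$ has the following properties.

1) It is nonnegative, and its derivatives of orders $0$ to $3$ are $\lesssim1$.
2) The equations $V=0$ and $sDu=0$ hold together exactly for $u=\bar u(t)$. At this point, $\nabla_u^2V=I-sP$.
3) Let $i<N$ and $u\perp a_{i+1},\dots,a_N$. Then $V$, $\partial_tV$ and $Du$ are determined by $a_0,\dots,a_i$, and $Du$ lies in their span. The vectors $\nabla_uV$ and $D^{\mathrm T}u$ are determined by $a_0,\dots,a_{i+1}$. For $t\notin(0,3L)$, all derivatives of $V$ at $(t,u)$ are determined by $a_0$.

*Proof.* 1) Since $\|\alpha\|=1$ and $P\alpha=0$, we have

$$2V_0=\|(I-P)u-\Gamma\alpha\|^2+(1-s)\|Pu\|^2+1-\Gamma^2\ge0.\tag{12}$$

The derivative bounds hold because $V=1$ for $\|u\|\ge3$ and at most three weights are nonzero near any $t$.

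2) We have $\|\bar u(t)\|<2$ and $\beta_l^{\mathrm T}\bar u(t)=\gamma_l$, and some $\gamma_l$ is at least $1/\sqrt2$. Thus $\chi=\Gamma=1$ near $\bar u(t)$. This gives the Hessian and, since $(1-s)P\bar u(t)=0$, also $V=0$.

Conversely, $V=0$ forces $\chi=1$. By (12), it also forces $(I-P)u=\alpha$ and $(1-s)Pu=0$. If in addition $sDu=0$, then $u-\bar u(t)$ lies in the kernel of the matrix in (11), so it is zero.

3) The claims about $D$ follow from its bidiagonal form. The vector $Pu$ and all scalars $\alpha_l^{\mathrm T}u$ and $\beta_l^{\mathrm T}u$ are determined by $a_0,\dots,a_i$. The remaining vectors in $\nabla_uV$ are $\nabla_u\Gamma$ and $\Gamma\alpha$.

The first contains $\beta_l$ only if $\beta_l^{\mathrm T}u>0$, and then $\beta_l$ is among $a_0,\dots,a_i$. The second is nonzero only if $\gamma_l>0$ and $\beta_l^{\mathrm T}u>0$ for some $l$. In that case $\alpha(t)$ involves no group beyond $l+1$, and $\alpha_{l+1}$ directly follows $\beta_l$ in the frame.

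For $t\le0$, the function $V$ involves only $a_0$. For $t\ge3L$, it involves the frame only through $\rho(\rho(a_N^{\mathrm T}u))\,a_N^{\mathrm T}u$, all of whose derivatives vanish where $a_N^{\mathrm T}u=0$. ■

### B. NLPs with the Global $\omega$ Condition

Over a distance $L$, condition (4) allows the Jacobian to shrink by a factor of order $L$ in some directions and to grow by the same factor in others. The next example does both. Each of its $L-1$ hidden vectors then costs about $L^2$ evaluations.

Let $T:=L^2$, $b(t):=L\theta(t/L)$, $c:=1+b$ and $s(t):=\theta(t/L)^4$. The block is

$$\begin{aligned}\min_{u,x}\quad&\frac{V(t,u)}{c(t)}+\tfrac12\big(1+b(t)\chi(x/L)\big)\|x\|^2\\ \text{s.t.}\quad&x-b(t)\chi(Du/L)Du=0.\end{aligned}\tag{13}$$

*Lemma 6:* For every $L\ge2$, the block (13) is $(L,N)$-hard in the global sense, with $N=L^3-L^2+L$. Its solution curve consists of unique global minimizers.

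*Proof.* With $v=(u,x,\lambda)$, the Lagrangian is $\mathcal L_1+\mathcal L_2+\mathcal L_3+\frac12\|x\|^2-\lambda^{\mathrm T}x$, where

$$\mathcal L_1:=V/c,\qquad\mathcal L_2:=\tfrac12b\,\chi(x/L)\|x\|^2,\qquad\mathcal L_3:=b\,\chi(Du/L)\,\lambda^{\mathrm T}Du .$$

The cost is nonnegative. A feasible point with zero cost has $x=0$ and $V=0$. Then $\|u\|\le2$, so $\chi(Du/L)=1$ and $bDu=0$. By Lemma 5, the unique global minimizer is $(\bar u(t),0)$.

Set $\bar v:=(\bar u(t),0,0)$. At this point the gradients of $\mathcal L_2$ and $\mathcal L_3$ vanish together with their $t$-derivatives, and $\mathcal L_1$ attains its minimum value zero. This gives (P1). Property (P3) follows from part 3 of Lemma 5, because $\nabla\chi(Du/L)$ is a multiple of $Du$ and $b=0$ outside $(0,3L)$.

To prove (P2), we first bound $H^{-1}$, with $b$, $c$ and $s$ evaluated at $\bar t$. The system $H\delta=r$ reads

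$$\tfrac1c(I-sP)\delta_u+bD^{\mathrm T}\delta_\lambda=r_u,\qquad c\delta_x-\delta_\lambda=r_x,\qquad bD\delta_u-\delta_x=r_\lambda .$$

Let $E:=bcD$ and $Q:=I-sP+E^{\mathrm T}E$. Elimination gives

$$Q\delta_u=cr_u+E^{\mathrm T}(r_x+cr_\lambda),\qquad\delta_\lambda=E\delta_u-r_x-cr_\lambda,\qquad\delta_x=\frac{\delta_\lambda+r_x}{c}.$$

Since $(bc)^2\ge b^4=sT^2$, inequality (11) yields $Q\succeq I/6$. Moreover, $Q\succeq E^{\mathrm T}E$ yields $\|EQ^{-1/2}\|\le1$. Thus $Q^{-1}$, $EQ^{-1}$ and $EQ^{-1}E^{\mathrm T}$ have norms $\lesssim1$, and

$$\|H^{-1}r\|\lesssim c\|r_u\|+\|r_x\|+c\|r_\lambda\|.\tag{14}$$

For right-hand sides in the ranges of $D^{\mathrm T}$ and $D$, the factor $c$ disappears:

$$\|H^{-1}(D^{\mathrm T}d,\,0,\,Dd')\|\lesssim\|d\|+\|d'\|.\tag{15}$$

For $b\le1$, this follows directly from (14). For $b>1$, we use the identity

$$(D^{\mathrm T}d,\,0,\,Dd')=H\Big(\frac{d'}b,\,0,\,\frac db\Big)-\Big(\frac{(I-sP)d'}{bc},\,-\frac db,\,0\Big)$$

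and apply (14) to the last vector.

The quadratic terms of the Lagrangian do not contribute to (9). We treat the other three terms separately.

*Term $\mathcal L_1$.* Since $c\ge1$ and the first three derivatives of $c$ are $\lesssim1$, the second and third derivatives of $\mathcal L_1$ are $\lesssim1/c(t)$. Furthermore, $\|\hat H(\bar t)^{-1}\|\lesssim c(\bar t)$ and

$$c(\bar t)/c(t)\le1+|c(\bar t)-c(t)|\lesssim1+|t-\bar t| .$$

For $\|z-y\|\le1$, the bound (9) follows from the mean value inequality. For $\|z-y\|>1$, we bound the two Hessians separately and get $\lesssim1+\|z-y\|\le2\|z-y\|$.

*Term $\mathcal L_2$.* We have $\mathcal L_2=L^3\Psi_2(t/L,x/L)$ with $\Psi_2(t,x):=\frac12\theta(t)\chi(x)\|x\|^2$. Its third derivatives are therefore $\lesssim1$ everywhere. Its Hessian has nonzero rows only for $t$ and $x$. On these rows, $\hat H^{-1}$ is $\lesssim1$ by (14).

*Term $\mathcal L_3$.* We have $\mathcal L_3=L^3\Psi_3(t/L,u/L,\lambda/L)$ with $\Psi_3(t,u,\lambda):=\theta(t)\chi(Du)\lambda^{\mathrm T}Du$. Its gradient is $\nabla\Psi_3=\operatorname{diag}(1,D^{\mathrm T},D)\,Y$, where

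$$Y:=\Big(\theta'\chi\,\lambda^{\mathrm T}Du,\quad\theta\chi\lambda+\theta\,(\lambda^{\mathrm T}Du)\nabla\chi,\quad\theta\chi u\Big)$$

and $\chi$, $\nabla\chi$ are evaluated at $Du$. Each component of $Y$ is linear in $\lambda$ or in $u$, with coefficients that are functions of $(t,Du)$ with bounded derivatives. Hence (10) applies to $Y$. Now

$$\nabla^2\mathcal L_3(z)-\nabla^2\mathcal L_3(y)=\operatorname{diag}(1,D^{\mathrm T},D)\cdot L\big(Y'(z/L)-Y'(y/L)\big).$$

The second factor has norm $\lesssim\|z-y\|$ by (10). Estimate (15) then gives (9). ■

The constraints of (13) have linearly independent gradients, and the reduced Hessian at the solution is $Q/c\succ0$. The example thus satisfies the usual regularity conditions.

*Remark 2:* The NLP that Lemma 4 builds from (13) can be written as an optimal control problem with horizon one. The state consists of the clock and the vectors $x$, and the control consists of the vectors $u$. The dynamics advance the clock by $6qL$ and set $x$ as in (13). The terms $V/c$ form the stage cost, and the terms in $x$ form the terminal cost.

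The terminal cost then reads a second copy of the clock. Since $\mathcal L_2$ does not involve the frame and was estimated at arbitrary pairs of points, the proof of Lemma 4 carries over, with four exceptional intervals instead of two. All $b$ vanish at the sampling times, so the parameter sequence in that proof is the nominal closed-loop trajectory for any controls.

### C. NLPs with the Local $\omega$ Condition

Under the local condition, the curvature may decay exponentially along the manifold. Let $T:=2^L$, $c(t):=(1+T^2)^{\theta(t/L)}$ and $s:=(c-1)/T^2$. Take the unconstrained block with $v=u$ and cost

$$\mathcal L:=\frac{V+\frac12sT^2\|Du\|^2}{c}=\tfrac12\|Du\|^2+\frac{V-\frac12\|Du\|^2}{c}.\tag{16}$$

*Lemma 7:* For every $L\ge2$, the block (16) is $(L,N)$-hard in the local sense, with $N>2^L$. Its solution curve consists of unique global minimizers.

*Proof.* The first three derivatives of $\log c$ are $\lesssim1$. Hence those of $s$ are $\lesssim1$, those of $1/c$ are $\lesssim1/c$, and $c(\bar t)\lesssim c(t)$ for $|t-\bar t|\le2$. Lemma 5 shows that $\bar u(t)$ is the unique global minimizer and gives (P1) and (P3).

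By (11), we have $H=(I-sP+sT^2D^{\mathrm T}D)/c\succeq I/(6c)$. By the second form in (16), the third derivatives of $\mathcal L$ are $\lesssim1/c(\bar t)$ within distance $2$ of $(\bar t,\bar u(\bar t))$. The mean value inequality gives (P2). ■

### D. Root-Finding Problems

A cyclic shift is hard for linear solvers that cannot use the transpose [12], [5]. We connect the identity to a signed cyclic shift of size $N:=2^L$ by a path of length $O(L)$, along which no matrix reveals more than one new direction per product.

For $0\le l<L$, let $U_l(\varphi)$ rotate by the angle $\varphi$ in each plane spanned by $a_{i-2^l}$ and $a_i$, where $i\in\{1,\dots,N\}$ is a multiple of $2^{l+1}$. These planes are mutually orthogonal, and $U_l$ is the identity on their complement. Define

$$\Pi(t):=I\quad(t\le0),\qquad\Pi(l+\tau):=\Pi(l)\,U_l(\psi(\tau))\quad(0\le l<L,\ 0\le\tau\le1).$$

Let $\Pi(t):=\Pi(L)$ on $[L,L+1]$ and $\Pi(t):=\Pi(2L+1-t)$ for $t\ge L+1$. The block has $v=u$ and

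$$\Phi(t,u):=\Pi(t)\big(u-\rho(\bar v^{\mathrm T}u)\,\bar v\big),\qquad\bar v(t):=\cos\psi(t-L)\,a_0+\sin\psi(t-L)\,a_N.\tag{17}$$

*Lemma 8:* For every $L\ge2$, the block (17) is $(L,2^L)$-hard in the global sense.

*Proof.* The matrix $\Pi(t)$ is orthogonal, and the first two derivatives of $\Pi$ and $\bar v$ are $\lesssim1$. Near the solution curve, $\Phi=\Pi(t)(u-\bar v)$. This gives (P1) and $H=\Pi$. Property (P2) follows from (10) with $Y=\Phi$.

For (P3), we claim that, for $1\le i\le N$ and $0\le l\le L$,

$$\Pi(l)a_i=\begin{cases}\pm a_{i+1-2^l}&\text{if }2^l\text{ divides }i,\\ \pm a_{i+1}&\text{otherwise},\end{cases}\tag{18}$$

with signs that do not depend on the frame. This is clear for $l=0$. In the step from $l$ to $l+1$, nothing changes unless $2^l$ divides $i$. If $i$ is an odd multiple of $2^l$, then $U_l(\pi/2)a_i=\pm a_{i+2^l}$, which $\Pi(l)$ maps to $\pm a_{i+1}$. If $i$ is an even multiple, then $U_l(\pi/2)a_i=\pm a_{i-2^l}$, which $\Pi(l)$ maps to $\pm a_{i+1-2^{l+1}}$. This proves (18).

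The vector $\Pi(l+\tau)a_i$ is a known combination of $\Pi(l)a_i$ and $\Pi(l+1)a_i$. Also, $\Pi(t)$ is the identity on the orthogonal complement of $a_1,\dots,a_N$. Hence, for $i<N$ and $u\perp a_{i+1},\dots,a_N$, the vector $\Pi(t)u$ is determined by $a_0,\dots,a_{i+1}$.

It remains to consider $\rho(\bar v^{\mathrm T}u)\Pi\bar v$. For $t\le L$, it is a multiple of $a_0$. On $[L,L+1]$, it is a known combination of $a_0$ and $\Pi(L)a_N=\pm a_1$. For $t\ge L+1$, it vanishes at $u$ together with all its derivatives. Since $\Pi=I$ outside $(0,3L)$, (P3) follows. ■

### E. The Largest Trackable Step

*Theorem 9:* There is an absolute constant $\bar c$ with the following property. Regard NLPs or root-finding problems that satisfy Assumption 1 and either version of Assumption 2, and let $K$ be given by (7). For the deterministic algorithms of Section II-B and all $q\ge1$ and $m,m_B\ge0$,

$$\frac{qK}{15}\le h^*\le\bar c\,qK.\tag{19}$$

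*Proof.* The left inequality is Theorem 3 with $j=0$ and $\tilde\xi^k=\xi^k$.

For NLPs with the global condition, use Lemma 6 with $L:=K+2$. Then $N\ge(K+1)^3>m/q$. For the other classes, use Lemma 7 or 8 with $L:=K+1$. Then $N\ge2^{K+1}>m/q$. Lemma 8 covers both root-finding classes, since the global condition implies the local one. In all cases $L\le3K$, and Lemma 4 gives the right inequality. ■

*Corollary 10:* There is an absolute constant $h_0$ with the following property. Suppose that a deterministic algorithm, during the first sample, evaluates only at points whose initial state component is $\xi^0$ or $\xi^1$. Then, whatever its finite budgets, it does not track steps of size $h_0$ on NLPs with the global $\omega$ condition. This applies to the full-step AS-RTI with perfect prediction and any fixed number of inner iterations of any level.

*Proof.* Repeat the proof of Lemma 4 with a single copy of (13), with $L=2$, $\xi^0=0$ and $\xi^1=6$. The initial state component is the clock. No evaluation has its clock in $(0,6)$, so $a_N$ remains free. The AS-RTI is of this type because every full step satisfies the linear constraint $x_0-\xi=0$ exactly. ■

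The theorem and its corollary separate the roles of the MLI levels in the worst case. Levels A and B do not change the order of $h^*$. With level D alone, $h^*$ grows linearly in $q$. Level C contributes a cube root if the problem is an NLP and (4) holds globally, and a logarithm otherwise. Any unbounded gain requires evaluations at other initial states than the old and the predicted one.

To compare costs, suppose that one level D evaluation costs as much as $W\in\mathbb N$ level C evaluations, and that $Wq+m\le B$ with $B\ge2W$. Level D alone gives $h^*=\Theta(B/W)$. By (19), the best mixture improves this by a factor $\Theta(W^{1/3})$ for NLPs with the global condition and by $\Theta(\log(2+W))$ for the other classes. The choice $q=\lfloor B/(2W)\rfloor$, $m=qW$ attains these factors.

Finally, the limit is not caused by the start of the process. Lemma 4 with the budgets $kq$, $km$ and $km_B$ forces a failure at sample $k$ at the same step size. This holds even if the algorithm may distribute the evaluations of the first $k$ samples freely.

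## VII. Conclusions and Outlook

We have determined, up to an absolute constant, the largest parameter step that deterministic real time algorithms can track in arbitrary dimension. For equality constrained NLPs under the global $\omega$ condition with exact Jacobians, the step grows like the cube root of the number of level C evaluations. A continuation variant of the AS-RTI attains this order with an unchanged feedback phase.

These are statements about scaling, and the constants are not optimized. The guarantee of Theorem 3 exceeds (1) only for $qK\ge8$, and Algorithm 1 has not been tested numerically. The examples have a dimension that grows with the budgets, of order $q(q+m+m_B)$ in the cube-root case. The NLP examples also have other KKT points, so the bounds concern following the given manifold, which in these examples consists of the global minimizers. Randomized algorithms, long horizons with small stages, and an extension of Algorithm 1 to active set changes and inexact Jacobians remain open.
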